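\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\operatorname{id}}
\newcommand{\er}{\mathsf e}

\begin{document}

\title{Exact channel simulation without zero-error capacity:\\ a complete hierarchy of non-signalling monotones that does not collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cubitt, Leung, Matthews and Winter found the rate at which one classical channel can exactly simulate another, with non-signalling assistance, when one of the two is noiseless. We determine this rate for every pair of classical channels with finite alphabets, with no side channel and no assumption on the resource. The difficult case is a resource whose assisted zero-error capacity vanishes, such as a binary symmetric channel, an erasure channel, or any channel without zero entries. The rate is the infimum of the ratios of an explicit family of additive monotones. Each monotone is obtained by finitely many alternating minimisations and maximisations over distributions for a single channel use. The depth of this alternation cannot be bounded: for every $h$ there is a pair of channels whose rate is overestimated by the monotones of depth at most $h$. Those of depth at most one, which include the R\'enyi capacities, can be wrong by an arbitrarily large factor. For channels with rational entries the rate is nevertheless computable.
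\end{abstract}

\section{Introduction}

A basic way to compare two communication channels is to count the uses of one that are needed to imitate the other. If randomness is shared and a vanishing error is tolerated, the answer is the ratio of their Shannon capacities~\cite{BSST}. If the imitation has to be exact, the question contains Shannon's zero-error capacity problem~\cite{Shannon}.

Cubitt, Leung, Matthews and Winter~\cite{CLMW} posed the exact problem with free correlations between sender and receiver. For arbitrary non-signalling correlations they solved its two extreme cases, in which the target or the resource is noiseless. Duan and Winter~\cite{DW} studied the same two cases for quantum channels. For two noisy channels, Haddadpour \emph{et al.}~\cite{HYBGA} gave bounds under shared randomness. Under non-signalling assistance, Shariat, Hoogsteder-Riera and Tomamichel~\cite{SHT} proved monotonicity of the R\'enyi capacity, which bounds the exact rate from above. Oufkir and Berta~\cite{OB} found the second-order rate at a fixed non-zero error for channels of positive dispersion, and a finite block length characterisation for additive channels. For pairs of probability distributions in place of channels, exact conversion in large samples is governed by the R\'enyi divergences~\cite{MPST}.

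Non-signalling protocols are often built with the help of a short auxiliary message, which is either supplied as a noiseless bit~\cite{OTB} or sent with a small error~\cite{OB}. Exact simulation allows neither option once some output of the resource can be reached from every input. No number of uses of such a channel carries even one bit without error, and almost every channel is of this kind. The receiver's behaviour on these outputs is then constrained. This restricts the inputs that the sender may use, which constrains the receiver further, and so on.

In this paper we follow that recursion and obtain the exact rate for all pairs of finite classical channels. We also show that the recursion cannot be stopped after any fixed number of steps.

\section{Overview}

All alphabets are finite, and output symbols that never occur are discarded. The \emph{resource} is a channel $\N$ from $X$ to $Y$, and the \emph{target} is a channel $\M$ from $U$ to $V$. A \emph{non-signalling correlation} is a conditional distribution $\Pi(x,v|u,y)$ such that
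\[
 \sum_v\Pi(x,v|u,y)=p(x|u),\qquad \sum_x\Pi(x,v|u,y)=T(v|y)
\]
for some channels $p$ and $T$, the marginals of Alice and Bob. An appendix lists the notation.

\begin{definition}
Write $\N\succeq\M$ if $\M(v|u)=\sum_{x,y}\Pi(x,v|u,y)\N(y|x)$ for some non-signalling correlation $\Pi$. The \emph{exact simulation rate} is
\[
 R(\N\to\M):=\sup\{m/n:\ \N^{\ox n}\succeq\M^{\ox m}\}.
\]
\end{definition}

With $\id_2$ the noiseless bit and $\alpha^*$ the fractional packing number, the asymptotic formulas of~\cite{CLMW} read
\begin{equation}\label{eq:clmw}
 R(\N\to\id_2)=\log_2\alpha^*(\N),\qquad
 \frac1{R(\id_2\to\M)}=\log_2\sum_v\max_u\M(v|u).
\end{equation}
Let $Y_0:=\{y:\N(y|x)>0\text{ for all }x\}$, and define $V_0$ in the same way for $\M$. The first rate in~\eqref{eq:clmw} vanishes exactly when $Y_0\ne\emptyset$.

We write $\PP(X)$ for the distributions on $X$, $\|\cdot\|$ for the $\ell_1$ norm, and $P\ge\gamma$ if every entry of $P$ is at least $\gamma$. Sending $P$ through $\N$ gives the joint distribution $P\cdot\N$ and the output distribution $P\N$. The marginals of $J\in\PP(X\times Y)$ are $J_X$ and $J_Y$, and its mutual information is $I(J)$. Entropy $H$ and relative entropy $D(\cdot\|\cdot)$ are in nats. Put
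\[
 D_\N(J):=D(J\|J_X\cdot\N),\qquad \ell_\N(J):=-\sum_{x,y}J(x,y)\ln\N(y|x).
\]
Both may be infinite, and
\begin{equation}\label{eq:basic}
 D_\N(J)=\ell_\N(J)-H(Y|X),\qquad I(J)-D_\N(J)=H(J_Y)-\ell_\N(J).
\end{equation}

\begin{definition}
An \emph{input potential} $A$ assigns to every channel $\N$ a function $A^\N$ on $\PP(X)$. An \emph{output potential} $B$ assigns a function $B^\N$ on $\PP(Y)$. The value $+\infty$ is allowed. Potentials are the expressions built by finitely many applications of the following rules.
\begin{enumerate}
\item Zero is both an input and an output potential, of \emph{depth} $0$.
\item An output potential $B$ and a number $0<a<1$ give the input potential
\begin{equation}\label{eq:A}
 A^\N(P)=\min_{J:\,J_X=P}\big[(1-a)\big(B^\N(J_Y)+I(J)\big)+aD_\N(J)\big].
\end{equation}
An input potential $A$ and a number $0<b<1$ give the output potential
\begin{equation}\label{eq:B}
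 B^\N(Q)=\max_{J:\,J_Y=Q}\big[(1-b)A^\N(J_X)+bD_\N(J)-I(J)\big].
\end{equation}
Either operation increases the depth by one.
\item A finite convex combination, with positive weights, of potentials of one kind is a potential of that kind. Its depth is the largest depth of its terms.
\end{enumerate}
\end{definition}

We write $B\ne0$ to mean that $B$ has positive depth.

\begin{definition}
The family $\mathcal F$ consists of two kinds of functions of a channel. The \emph{first kind} is given by potentials $A,B$ and a number $0<t<1$:
\begin{equation}\label{eq:F}
 F(\N)=\max_{J:\,D_\N(J)<\infty}\big[(1-t)A^\N(J_X)+t\big(B^\N(J_Y)+I(J)\big)-D_\N(J)\big].
\end{equation}
The \emph{second kind} is given by potentials $A_1,\dots,A_k$ and $B_1,\dots,B_l$, where $k\ge1$ and $l\ge0$, and by weights $\omega_i,\omega'_j>0$ and $\omega_{ij}\ge0$:
\begin{equation}\label{eq:G}
 F(\N)=\max_{P_i\in\PP(X)}\ \min_{Q_j\in\PP(Y_0)}
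 \Big[\sum_i\omega_iA_i^\N(P_i)+\sum_j\omega'_jB_j^\N(Q_j)+\sum_{i,j}\omega_{ij}D_\N(P_i\times Q_j)\Big].
\end{equation}
This is $+\infty$ if $l\ge1$ and $Y_0=\emptyset$. The depth of $F$ is the largest depth of the potentials that it uses.
\end{definition}

\subsection{Structure of the paper}

Section~\ref{sec:mon} shows that the members of $\mathcal F$ are additive and cannot increase under simulation. Section~\ref{sec:rate} proves the main result, Theorem~\ref{thm:main}: for all finite channels, $R(\N\to\M)$ is the infimum of $F(\N)/F(\M)$ over $\mathcal F$. Section~\ref{sec:sep} evaluates an example and proves, in Theorem~\ref{thm:depth}, that no bound on the depth is possible. The last section lists what remains open.

\section{Additive monotones}\label{sec:mon}

\subsection{Convexity and continuity}

By~\eqref{eq:basic}, each of the rules \eqref{eq:A} and \eqref{eq:B} can be rewritten in two ways. Omitting the name of the channel, we have
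\begin{align}
 A(P)&=\min_{J_X=P}\big[(1-a)(B+H)(J_Y)-H(Y|X)+a\ell(J)\big],\label{eq:1}\\
 (A-H)(P)&=\min_{J_X=P}\big[(1-a)B(J_Y)-aH(J_Y)-H(X|Y)+a\ell(J)\big],\label{eq:2}\\
 (B+H)(Q)&=\max_{J_Y=Q}\big[(1-b)\big(A(J_X)+H(Y|X)\big)+b\ell(J)\big],\label{eq:3}\\
 B(Q)&=\max_{J_Y=Q}\big[(1-b)\big((A-H)(J_X)+H(X|Y)\big)-bH(Q)+b\ell(J)\big].\label{eq:4}
\end{align}

\begin{lemma}\label{lem:reg}
Fix $\N$ and let $\Lambda=\ln(|X|/\N_{\min})$, where $\N_{\min}$ is its least positive entry.
\begin{enumerate}
\item $A$ and $B+H$ are concave, while $A-H$ and $B$ are convex.
\item $0\le B\le\Lambda$ on $\PP(Y_0)$, and if $B\ne0$ then $B=\infty$ elsewhere. Either $0\le A\le\Lambda$, or $Y_0=\emptyset$ and $A\equiv\infty$.
\item The finite input potentials, and the output potentials restricted to $\PP(Y_0)$, have a common modulus of continuity.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 2 hold for zero and are preserved by convex combinations, so we use induction on the rules.

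The bracket in~\eqref{eq:1} is concave in $P$ when $J(y|x)$ is fixed. The bracket in~\eqref{eq:4} is convex in $Q$ when $J(x|y)$ is fixed. The brackets in~\eqref{eq:2} and~\eqref{eq:3} are respectively convex and concave in $J$, and the constraints are linear. This proves part 1.

In~\eqref{eq:B}, a product $J$ shows that $B\ge0$. If $Q\notin\PP(Y_0)$ we can choose it with $D_\N(J)=\infty$. If $Q\in\PP(Y_0)$ then $D_\N(J)\le\Lambda$ for all admissible $J$, so $B(Q)\le\Lambda$. In~\eqref{eq:A}, we get $A\le\Lambda$ from $J=P\cdot\N$ if $B=0$, and from $J=P\times Q$ with $Q\in\PP(Y_0)$ if $Y_0\neq\emptyset$. In the remaining case $A\equiv\infty$.

For part 3 we use the argument of Alicki, Fannes and Winter~\cite{AF,Winter}. Let $f$ be $A$ or $-B$, and let $h_2$ be the binary entropy. By part 1,
\[
 0\le f(\theta P_1+(1-\theta)P_2)-\theta f(P_1)-(1-\theta)f(P_2)\le h_2(\theta).
\]
If $\|P-P'\|=2z$, then $P+zP_-=P'+zP_+$ for some distributions $P_\pm$ in the domain. Evaluating $f$ at this vector, normalised, gives $|f(P)-f(P')|\le z\Lambda+(1+z)h_2(z/(1+z))$.
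\end{proof}

In particular, the extrema in the definitions are attained.

\subsection{Additivity}

\begin{proposition}\label{prop:add}
Every $F\in\mathcal F$ is non-negative and satisfies $F(\N_1\ox\N_2)=F(\N_1)+F(\N_2)$.
\end{proposition}
\begin{proof}
Non-negativity follows from Lemma~\ref{lem:reg}, taking $J=P\cdot\N$ in~\eqref{eq:F}. Call a function of a distribution for $\N_1\ox\N_2$ \emph{subadditive} if it is at most the sum of the corresponding functions of the two marginals, and \emph{superadditive} if it is at least that sum. The entropies $H(J_X)$, $H(J_Y)$, $H(Y|X)$ and $H(X|Y)$ are subadditive, and $\ell$ is both.

By induction, $A$ and $B+H$ are subadditive, while $A-H$ and $B$ are superadditive. In~\eqref{eq:1}, use the product of the two optimal conditional distributions $J_i(y_i|x_i)$. In~\eqref{eq:4}, use the product of the two optimal $J_i(x_i|y_i)$. In~\eqref{eq:2} and~\eqref{eq:3}, pass from $J$ to its marginals on $X_i\times Y_i$. It follows that $A$ and $B$ are additive on product distributions.

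The bracket in~\eqref{eq:F} equals $(1-t)(A(J_X)+H(Y|X))+t(B+H)(J_Y)-\ell(J)$. It is subadditive, and additive on products, which settles the first kind. For the second kind, recall that $D_\N(P\times Q)=\ell(P\times Q)-H(Q)$. Restricting the $Q_j$ to products gives ``$\le$'', and restricting the $P_i$ to products gives ``$\ge$''.
\end{proof}

\subsection{Monotonicity}

\begin{proposition}\label{prop:mon}
If $\N\succeq\M$, then $F(\M)\le F(\N)$ for every $F\in\mathcal F$.
\end{proposition}
\begin{proof}
Let $\Pi$, with marginals $p$ and $T$, perform the simulation. Consider a distribution $\Omega$ on $U\times X\times Y\times V$. Denote its marginals on $XY$, $UV$, $UX$, $YV$, $U$ and $Y$ by $J$, $K$, $\Gamma$, $\Delta$, $\pi$ and $Q$. Let $\mathsf D$ be its relative entropy to $\pi(u)\Pi(x,v|u,y)\N(y|x)$, and $\mathsf I$ its relative entropy to $\pi(u)\Pi(x,v|u,y)Q(y)$. Then $\mathsf D+I(J)=\mathsf I+D_\N(J)$. Marginalising to $UV$, $UXY$ or $UYV$ and using the chain rule gives
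\begin{equation}\label{eq:dp}
\begin{aligned}
 \mathsf D&\ge D_\M(K), & \mathsf D&\ge D_p(\Gamma)+D_\N(J),\\
 \mathsf I&\ge D_p(\Gamma)+I(J),\qquad & \mathsf I&\ge D_T(\Delta)+I(K).
\end{aligned}
\end{equation}

We claim that, for all potentials and all $\Gamma$ and $\Delta$,
\begin{equation}\label{eq:ind}
 A^\M(\Gamma_U)\le A^\N(\Gamma_X)+D_p(\Gamma),\qquad B^\M(\Delta_V)\le B^\N(\Delta_Y)+D_T(\Delta).
\end{equation}
Only the rules \eqref{eq:A} and \eqref{eq:B} need checking, and we may assume that the right-hand side is finite.

For~\eqref{eq:A}, take any $J$ with $J_X=\Gamma_X$ and put $\Omega=\Gamma(u,x)J(y|x)\Pi(x,v|u,y)/p(x|u)$. Here $\mathsf D=D_p(\Gamma)+D_\N(J)$ and $\mathsf I=D_p(\Gamma)+I(J)$. By~\eqref{eq:dp} and the induction hypothesis,
\[
 D_\M(K)\le D_\N(J)+D_p(\Gamma),\qquad B^\M(K_V)+I(K)\le B^\N(J_Y)+I(J)+D_p(\Gamma).
\]
Average these with weights $a$ and $1-a$, and minimise over $J$.

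For~\eqref{eq:B}, take any $K$ with $K_V=\Delta_V$ and put $\Omega=\Delta(y,v)K(u|v)\Pi(x,v|u,y)/T(v|y)$. Here $\mathsf I=D_T(\Delta)+I(K)$, so
\begin{align*}
 D_\M(K)-I(K)&\le D_\N(J)-I(J)+D_T(\Delta),\\
 A^\M(K_U)-I(K)&\le A^\N(J_X)-I(J)+D_T(\Delta).
\end{align*}
Average with weights $b$ and $1-b$, and maximise over $K$. This proves~\eqref{eq:ind}.

Now let $F$ be of the first kind. Given $K$ with $D_\M(K)<\infty$, put $\Omega=K(u,v)\Pi(x,v|u,y)\N(y|x)/\M(v|u)$. Here $\mathsf D=D_\M(K)$, so $D_\N(J)$ is finite, and \eqref{eq:dp} and \eqref{eq:ind} give
\begin{align*}
 A^\M(K_U)-D_\M(K)&\le A^\N(J_X)-D_\N(J),\\
 B^\M(K_V)+I(K)-D_\M(K)&\le B^\N(J_Y)+I(J)-D_\N(J).
\end{align*}
Averaging with weights $1-t$ and $t$ yields $F(\M)\le F(\N)$.

For the second kind, note that $QT\in\PP(V_0)$ whenever $Q\in\PP(Y_0)$, because $\M(v|u)\ge T(v|y)\min_x\N(y|x)$. By~\eqref{eq:ind}, $A^\M(\pi)\le A^\N(\pi p)$ and $B^\M(QT)\le B^\N(Q)$. The choice $\Omega=\pi(u)\Pi(x,v|u,y)Q(y)$ has $\mathsf I=0$ and gives $D_\M(\pi\times QT)\le D_\N(\pi p\times Q)$. So given the inputs $\pi_i$ for $\M$, we use $P_i=\pi_ip$ for $\N$, and we carry the optimal $Q_j$ back to $Q_jT$.
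\end{proof}

\begin{remark}
Several familiar quantities sit at the bottom of $\mathcal F$. With $B=0$, rule~\eqref{eq:A} gives $1-a$ times the Augustin information of order $a$, whose maximum is $1-a$ times the R\'enyi capacity. With $A=B=0$, \eqref{eq:F} is $t$ times the R\'enyi capacity of order $1/(1-t)$; see \cite{Csiszar,Shayevitz}. The limits $a\to0$ and $t\to1$ give the two quantities in~\eqref{eq:clmw}. With $k=l=1$ and zero potentials, \eqref{eq:G} is a multiple of the umlaut information~\cite{umlaut}. If $Y_0=\emptyset$, every non-zero output potential is infinite and the recursion stops at once. The deeper levels therefore concern only resources without zero-error capacity.
\end{remark}

\section{The exact simulation rate}\label{sec:rate}

\begin{theorem}\label{thm:main}
For all classical channels $\N$ and $\M$ with finite alphabets,
\[
 R(\N\to\M)=\inf\Big\{\frac{F(\N)}{F(\M)}:\ F\in\mathcal F,\ F(\N)<\infty,\ F(\M)>0\Big\},
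\]
where a ratio with infinite denominator is zero and the infimum of the empty set is $\infty$.
\end{theorem}

Propositions~\ref{prop:add} and~\ref{prop:mon} give ``$\le$''. For the other direction we first reduce simulation to a choice of the marginals $p$ and $T$. We then use duality to find the exponents with which these marginals should weight each type, perturb the exponents so that they absorb polynomial factors, and verify the resulting protocol.

\subsection{A criterion for a single use}

Fix $p$, $T$ and an input $u$. A \emph{test} is a function $\phi:X\times Y\to[0,1]$. Its \emph{size at $y$} is $\sum_xp(x|u)\phi(x,y)$, and its \emph{power} is $\sum_{x,y}p(x|u)\N(y|x)\phi(x,y)$. The next lemma adapts the monotone coupling proof of Blackwell's comparison of binary experiments~\cite{Blackwell}, which also appears in~\cite{OB}. Here there is one size constraint for each output.

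\begin{lemma}\label{lem:test}
Suppose that for every $u\in U$ and $S\subseteq V$ there is a test with power at least $\M(S|u)$ and size at most $T(S|y)$ at every $y$. Then $\N\succeq\M$.
\end{lemma}
\begin{proof}
Fix $u$. As $\Pi(\cdot,\cdot|u,y)$ ranges over the couplings of $p(\cdot|u)$ and $T(\cdot|y)$, separately for each $y$, the simulated output distribution ranges over a compact convex set. It suffices to show that this set contains $\M(\cdot|u)$. If it does not, some $g:V\to\mathbb R$ has a larger mean under $\M(\cdot|u)$ than under any member of the set.

For each $y$, order $X$ by $\N(y|x)$, order $V$ by $g$, and take the monotone coupling. If $S$ is an upper level set of $g$, this coupling assigns to $S$ the inputs with the largest $\N(y|x)$, up to total mass $T(S|y)$. The simulated probability of $S$ is thus the greatest power of a test with these sizes, which is at least $\M(S|u)$. Integrating over the level sets contradicts the choice of $g$.
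\end{proof}

\subsection{From monotones to exponents}

A target whose output is independent of its input can be simulated for free, so we exclude this case. For the rest of the proof, fix $0<r<r_1$ such that
\begin{equation}\label{eq:hyp}
 r_1F(\M)\le F(\N)\qquad\text{for all }F\in\mathcal F.
\end{equation}
We must show that $R(\N\to\M)\ge r$. Hypothesis~\eqref{eq:hyp} has four immediate consequences.
\begin{itemize}
\item The output of $\N$ depends on its input, by the first kind with $A=B=0$.
\item If $Y_0=Y$ then $V_0=V$, by the first kind with $B\ne0$.
\item If $Y_0\ne\emptyset$ then $V_0\ne\emptyset$, by the second kind with $l=1$.
\item If $A^\N$ is finite then so is $A^\M$, by the second kind with $l=0$.
\end{itemize}

From now on $A$ ranges over the input potentials that are finite for $\N$. For $\rho\in\{r,r_1\}$ define
\[
 c_\rho(\pi,P):=\sup_A\big[\rho A^\M(\pi)-A^\N(P)\big],\qquad
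 w_\rho(Q,\sigma):=\sup_{B:\,B^\N(Q)<\infty}\big[\rho B^\M(\sigma)-B^\N(Q)\big].
\]
By Lemma~\ref{lem:reg}, both functions are non-negative and convex in the second argument, and $c_\rho$ is continuous. The function $w_\rho$ is continuous on $\PP(Y_0)\times\PP(V_0)$, vanishes when $Q\notin\PP(Y_0)$, and is infinite otherwise.

We drop the subscript when $\rho=r$. For $J\in\PP(X\times Y)$ and $K\in\PP(U\times V)$ we abbreviate
\[
 I=I(J),\quad D=D_\N(J),\quad I'=rI(K),\quad D'=rD_\M(K),\quad c=c(K_U,J_X),\quad w=w(J_Y,K_V).
\]

\begin{proposition}\label{prop:cert}
There are $\gamma_0,\delta>0$, distributions $P_\pi\ge\gamma_0$ on $X$ for $\pi\in\PP(U)$, and distributions $\sigma_Q\in\PP(V_0)$ for $Q\in\PP(Y_0)$, with the following properties.
\begin{itemize}
\item[(C0)] $c(\pi,P_\pi)=0$, $w(Q,\sigma_Q)=0$ and $rD_\M(\pi\times\sigma_Q)\le D_\N(P_\pi\times Q)$.
\item[(C1)] For every $\pi$ and every $J$ with $D<\infty$ there is $K$ with $K_U=\pi$ and
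\[D'\le c+D,\qquad w+I'\le c+I.\]
\item[(C2)] For every $Q\in\PP(Y_0)$ and $K\in\PP(U\times V_0)$ there is $J$ with $J_Y=Q$ and
\[c+I\le w+I',\qquad D'-I'-w\le D-I.\]
\item[(C3)] For every $K$ with $D'<\infty$ there is $J$ with $J_X,J_Y\ge\gamma_0$ and
\[c+D\le D',\qquad w+I'-D'+\delta\le I-D.\]
If $K=\pi\cdot\M$, one can take $J=P_\pi\cdot\N$.
\end{itemize}
\end{proposition}
\begin{proof}
We use this form of Fan's minimax theorem~\cite{Fan}. Let a family of continuous convex functions on a compact convex set be closed under convex combinations. If each member is non-positive somewhere, then all members are non-positive at a common point. In each application below, convexity and continuity come from Lemma~\ref{lem:reg}.

\emph{(C1).} Consider the following functions of $K$, where $K_U=\pi$ and $0<a<1$:
\[
 r\big[(1-a)(B^\M(K_V)+I(K))+aD_\M(K)\big]-\big[(1-a)(B^\N(J_Y)+I)+aD\big]-c .
\]
If $J_Y\in\PP(Y_0)$, we use all $B\ne0$ and the domain $K\in\PP(U\times V_0)$. Otherwise we use $B=0$ and the domain $D_\M(K)<\infty$. Let $A$ be obtained from $(a,B)$ by~\eqref{eq:A}. The minimum of the function is at most $rA^\M(\pi)-A^\N(J_X)-c\le0$, so there is a common point $K$. Letting $a\to1$ and $a\to0$ gives the two inequalities. In the first case the term $B=0$ in $w$ is recovered by scaling a non-zero $B$ towards zero. The same proof works with $r_1$ in place of $r$.

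\emph{(C2).} Consider the following functions of $J$, where $J_Y=Q$ and $0<b<1$:
\[
 r\big[(1-b)A^\M(K_U)+bD_\M(K)-I(K)\big]-\big[(1-b)A^\N(J_X)+bD-I\big]-w .
\]
Let $B$ be obtained from $(b,A)$ by~\eqref{eq:B}. The minimum is at most $rB^\M(K_V)-B^\N(Q)-w\le0$. Take a common point and let $b\to0$ and $b\to1$.

\emph{(C0).} The set of all assignments $\pi\mapsto P^\circ_\pi\in\PP(X)$ and $Q\mapsto\sigma_Q\in\PP(V_0)$ is convex, and compact in the product topology. Consider on it the finite positive combinations of
\[
 r_1A^\M(\pi)-A^\N(P^\circ_\pi),\qquad r_1B^\M(\sigma_Q)-B^\N(Q),\qquad
 r_1D_\M(\pi\times\sigma_Q)-D_\N(P^\circ_\pi\times Q).
\]
Such a combination is $r_1$ times a bracket~\eqref{eq:G} for $\M$, minus the same bracket for $\N$. In the former we minimise over the outputs with the inputs fixed, which gives at most $F(\M)$. In the latter we maximise over the inputs with the outputs fixed, which gives at least $F(\N)$. By~\eqref{eq:hyp}, there is an assignment that makes all these functions non-positive.

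Let $s=r/r_1$, let $P_*$ be uniform on $X$, and put $P_\pi=sP^\circ_\pi+(1-s)P_*$. Property (C0) follows because $A^\N(P)$ and $D_\N(P\times Q)$ are concave and non-negative in $P$, and $B^\M\geq0$.

\emph{(C3).} Allow all $B$ if $Y_0=Y$, and only $B=0$ otherwise. Consider $r_1$ times the bracket~\eqref{eq:F} for $\M$ at $K$, minus the same bracket for $\N$ at $J$. Its minimum over $J$ is at most $r_1F(\M)-F(\N)\le0$. Taking a common point $J^\circ$ and letting $t\to0$ and $t\to1$, we obtain, for all $A$ and all allowed $B$,
\begin{equation}\label{eq:c3}
\begin{aligned}
 r_1\big(A^\M(K_U)-D_\M(K)\big)&\le A^\N(J^\circ_X)-D_\N(J^\circ),\\
 r_1\big(B^\M(K_V)+I(K)-D_\M(K)\big)&\le B^\N(J^\circ_Y)+I(J^\circ)-D_\N(J^\circ).
\end{aligned}
\end{equation}
Both right-hand sides are concave in $J^\circ$. At $J_*=P_*\cdot\N$ they are at least $0$ and $I(J_*)>0$, respectively. Put $J=sJ^\circ+(1-s)J_*$. Since $J_Y$ has full support, the allowed $B$ are exactly those occurring in $w(J_Y,\cdot)$. Thus (C3) holds with $\delta=(1-s)I(J_*)$, and with $\gamma_0$ equal to $1-s$ times the least entry of a marginal of $J_*$.

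If $K=\pi\cdot\M$, then~\eqref{eq:c3} holds for $J^\circ=P^\circ_\pi\cdot\N$. Its first line says that $c_{r_1}(\pi,P^\circ_\pi)=0$. Its second line follows from (C1) with $r_1$, because the first inequality of (C1) then forces $K=\pi\cdot\M$.
\end{proof}

\subsection{Making the inequalities strict}

The functions $c(\pi,\cdot)$ and $w(Q,\cdot)$ may vanish on large sets, whereas we need the marginals to concentrate near $P_\pi$ and $\sigma_Q$. For $\kappa>0$ we therefore put
\[
 \hat c(\pi,P):=\min\big\{\theta\big(c(\pi,P_1)+\kappa\big):\ P=\theta P_1+(1-\theta)P_\pi,\ 0\le\theta\le1,\ P_1\in\PP(X)\big\}.
\]
This function is convex in $P$, vanishes at $P_\pi$, and satisfies
\begin{equation}\label{eq:hat}
 c\le\hat c\le c+\kappa,\qquad \hat c(\pi,P)\ge\tfrac\kappa2\|P-P_\pi\|.
\end{equation}
On $\PP(Y_0)\times\PP(V_0)$, define $\hat w$ from $w$ and $\sigma_Q$ in the same way. Elsewhere put $\hat w=w$.

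\begin{lemma}\label{lem:strict}
For every $\lambda<1$ sufficiently close to $1$ there are $\kappa,\epsilon>0$, $0<\gamma\le\gamma_0/2$ and $0<\mu<1$ with the following properties.
\begin{itemize}
\item[(S1)] For every $\pi$ and every $J$ with $J_X\ge\gamma$ and $D<\infty$ there is $K$ with $K_U=\pi$ and
\[\lambda D'\le\mu(\hat c+D),\qquad \lambda(\hat w+I')\le\mu(\hat c+I).\]
\item[(S2)] For every $Q\in\PP(Y_0)$ and $K\in\PP(U\times V_0)$ there is $J$ with $J_Y=Q$, $J_X\ge2\gamma$ and
\[\hat c+I\le\mu\lambda(\hat w+I'),\qquad \lambda(D'-I'-\hat w)+\epsilon\le D-I.\]
\item[(S3)] For every $K$ with $D'<\infty$ there is $J$ with $J_X,J_Y\ge2\gamma$ and
\[\hat c+D\le\mu\lambda D',\qquad \lambda(w+\kappa+I'-D')+\epsilon\le I-D.\]
\end{itemize}
\end{lemma}
\begin{proof}
We choose $\lambda$ first, then a small $\eta>0$, and then a much smaller $\kappa$. Put $\gamma=(1-\lambda)\gamma_0/2$. Since the output of $\N$ depends on its input, there is $d>0$ with $D_\N(P\times Q)\ge d$ for all $P\ge\gamma$ and all $Q$. Write $\pi=K_U$ throughout. At the end we take the largest $\mu$ and the smallest $\epsilon$ found below.

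\emph{(S3).} The function $f=w+I'-D'$ of $(J_Y,K)$ is continuous on the compact set where $J_Y\ge\gamma_0$ and $D'<\infty$. Choose $\chi>0$ so that moving $K$ by at most $\chi$ changes $f$ by at most $\delta/4$. We require $2(1-\lambda^2)\le\chi$, $(1-\lambda)\max|f|\le\delta/4$ and $\kappa\le\delta/4$.

If $\|K-\pi\cdot\M\|\le\chi$, take $J=P_\pi\cdot\N$, for which $\hat c+D=0$. Otherwise $D'\ge r\chi^2/2$ by Pinsker's inequality. In that case apply (C3) to $\lambda^2K+(1-\lambda^2)\,\pi\cdot\M$. The resulting $J$ has $\hat c+D\le\lambda^2D'+\kappa\le\lambda^{3/2}D'$ for small $\kappa$. In both cases (C3) has been used within distance $\chi$ of $K$. So (S3) holds with $\mu=\sqrt\lambda$ and $\epsilon=\delta/4$.

\emph{(S1).} Put $P=J_X$ and $Q=J_Y$, and require $1+\kappa/\eta\le\lambda^{-1/2}$. If $Q\notin\PP(Y_0)$ or $\hat c+I\ge\eta$, then (C1) and~\eqref{eq:hat} give (S1) with $\mu=\sqrt\lambda$.

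Otherwise take an optimal decomposition $P=\theta P_1+(1-\theta)P_\pi$. Apply (C1) to $P_1\times Q$ to obtain $K_1$, and put $K=\theta K_1+(1-\theta)\,\pi\times\sigma_Q$. Both $I(K)$ and $D_\M(K)$ are convex when $K_U$ is fixed. Together with (C0), this gives
\[
 \hat w+I'\le\theta(c(\pi,P_1)+\kappa)=\hat c,\qquad D'\le\hat c+D_\N(P\times Q).
\]
Since $I<\eta$, we have $\|J-P\times Q\|\le\sqrt{2\eta}$. The function $D_\N$ is uniformly continuous on $\PP(X\times Y_0)$, and $D_\N(P\times Q)\ge d$. So $\sqrt\lambda\,D_\N(P\times Q)\le D$ for small $\eta$, and (S1) again holds with $\mu=\sqrt\lambda$.

\emph{(S2).} Put $g=D'-I'-\hat w$. We first find $J_1$ with output marginal $Q$ such that
\begin{equation}\label{eq:s2}
 \hat c(\pi,(J_1)_X)+I(J_1)\le(1+\kappa/\eta)(\hat w+I'),\qquad
 D_\N(J_1)-I(J_1)\ge g-(1-\lambda)d/4.
\end{equation}
If $\hat w+I'\ge\eta$, then (C2) provides it. Otherwise take an optimal decomposition $K_V=\theta\sigma_1+(1-\theta)\sigma_Q$. Apply (C2) to $\pi\times\sigma_1$ to obtain $J_2$, and put $J_1=\theta J_2+(1-\theta)P_\pi\times Q$. When the output marginal is fixed, $I$ is convex and $D_\N-I$ is affine. Hence, by (C0),
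\[
 \hat c(\pi,(J_1)_X)+I(J_1)\le\hat w,\qquad D_\N(J_1)-I(J_1)\ge rD_\M(\pi\times K_V)-\hat w.
\]
Since $I'<\eta$, Pinsker's inequality and uniform continuity give~\eqref{eq:s2} for small $\eta$.

Let $C$ bound $D'$ on $\PP(U\times V_0)$, so that $g\le C$. Choose $0<\tau<\lambda$ with $(\lambda-\tau)C\le(1-\lambda)d/4$, and put $J=\tau J_1+(1-\tau)P_\pi\times Q$. Then $J_X\ge2\gamma$. For small $\kappa$,
\[
 \hat c+I\le\tau(1+\kappa/\eta)(\hat w+I')\le\sqrt{\tau\lambda}\,(\hat w+I'),\qquad
 D-I\ge\tau g+\tfrac34(1-\lambda)d\ge\lambda g+\tfrac12(1-\lambda)d .
\]
This is (S2) with $\mu=\sqrt{\tau/\lambda}$ and $\epsilon=(1-\lambda)d/2$.
\end{proof}

\subsection{The protocol}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda$ and the constants of Lemma~\ref{lem:strict}, and put $m=\lfloor\lambda rn\rfloor$. We show that $\N^{\ox n}\succeq\M^{\ox m}$ for all large $n$. Letting $\lambda\to1$ then gives $R(\N\to\M)\ge r$, which completes the proof.

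The letters $u,v,x,y$ now denote words. The symbols $\lesssim$, $\gtrsim$ and $\approx$ hide factors $n^{O(1)}$ that are uniform in all words, types and sets.

\emph{The marginals.} Given $u$ of type $\pi$, Alice's marginal $p$ chooses a type $P\ge\gamma$ with probability proportional to $e^{-n\hat c(\pi,P)}$, and then a uniformly random word of that type.

Bob's marginal $T$ also chooses a type and then a uniformly random word. There are three cases.
\begin{itemize}
\item Call $y$ \emph{free} if more than $\sqrt n$ of its letters lie outside $Y_0$. For free $y$, all types on $V^m$ are equally likely.
\item If $y\in Y_0^n$ has type $Q$, a type $\sigma$ on $V_0^m$ has probability proportional to $e^{-n\lambda\hat w(Q,\sigma^\sharp)}$. Here $\sigma^\sharp$ minimises $\hat w(Q,\cdot)$ within distance $|U||V|/m$ of $\sigma$.
\item For any other $y$, put $T(\cdot|y)=T(\cdot|\bar y)$, where $\bar y$ is obtained by replacing each letter outside $Y_0$ by a fixed letter of $Y_0$.
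\end{itemize}
The function $\hat c(\pi,\cdot)$ is bounded and convex, so it is Lipschitz on $\{P\ge\gamma\}$, uniformly in $\pi$. As $\hat c(\pi,P_\pi)=\hat w(Q,\sigma_Q)=0$, all normalising constants are $\approx1$.

\emph{Estimates.} Fix $u$ of type $\pi$ and write $M(\cdot)=\M^{\ox m}(\cdot|u)$. Let $J$ be a joint type with $J_X\ge\gamma$. By the standard counting bounds for types~\cite[Ch.~2]{CK}, the indicator of the pairs of type $J$ is a test with
\begin{equation}\label{eq:est1}
 \text{power}\approx e^{-n(\hat c+D)},\qquad \text{size}\approx e^{-n(\hat c+I)}\ \text{ at each $y$ of type }J_Y.
\end{equation}
For a joint type $K$ with $K_U=\pi$, let $\Sigma_K$ be the set of $v$ such that $(u,v)$ has type $K$. Both $M$ and $T(\cdot|y)$ are constant on $\Sigma_K$, and
\begin{equation}\label{eq:est2}
 M(\Sigma_K)\approx e^{-n\lambda D'},\qquad T(\Sigma_K|y)\approx e^{-n\lambda(\hat w(Q,K_V^\sharp)+I')}.
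\end{equation}
The last estimate holds for $y\in Y_0^n$ of type $Q$ and $K_V\in\PP(V_0)$. It also holds for free $y$, with $\hat w=0$.

We can round $J$ or $K$ to a joint type, changing each entry by less than $1/n$ or $1/m$ respectively. This can be done without enlarging the support, and keeping fixed one marginal that is already a type. Finite values of $I$, $D$, $I'$ and $D'$ change by $O(n^{-1}\ln n)$, and so does $\hat c$ if $J_X\geq2\gamma$. By the definition of $\sigma^\sharp$, the term $\hat w$ in~\eqref{eq:est2} is at most its value before rounding.

Choose $0<\xi\le\gamma$ so that moving $J$ by at most $\xi$, within the set $D<\infty$, changes $H(J_Y)$ and $\ell_\N(J)$ by at most $\epsilon/8$ each. If $Y_0=Y$, require the same of $w(J_Y,\sigma)$ for all $\sigma$. By~\eqref{eq:hat} and Pinsker's inequality, there is $\beta>0$ such that
\begin{equation}\label{eq:conc}
\begin{aligned}
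 \hat c+D\le2\beta\ &\Longrightarrow\ \|J-P_\pi\cdot\N\|\le\xi/2,\\
 \hat c+I\le2\beta\ &\Longrightarrow\ \|J-P_\pi\times J_Y\|\le\xi/2.
\end{aligned}
\end{equation}
Given $S\subseteq V^m$, we now construct the test required by Lemma~\ref{lem:test}.

\smallskip
\emph{Case 1: $M(S^c)\ge e^{-\beta n}$.} We may assume $M(S)>0$. Let $K$ maximise $M(S\cap\Sigma_K)$, so that $M(S)\lesssim e^{-n\lambda D'}$, and take $J$ from (S3). Let $E$ be the set of pairs with $\N^{\ox n}(y|x)>0$ whose joint type is within $\xi$ of $J$.

The indicator of $E$ has power at least $M(S)$. Indeed, if $\lambda D'\ge2\beta$, the rounding of $J$ alone contributes $\gtrsim e^{-n\mu\lambda D'}$, which exceeds $M(S)$ for large $n$. If $\lambda D'<2\beta$, then $\hat c+D\le2\beta$ at $J$. By~\eqref{eq:conc}, every joint type outside $E$ has $\hat c+D>2\beta$, so the power is at least $1-e^{-\beta n}\ge M(S)$.

Let $\phi$ be the multiple of this indicator whose power is exactly $M(S)$. Suppose that $y$ has type $Q$ and occurs in $E$, and let $z$ be the size of $\phi$ at $y$. The size is the same throughout the type class of $y$. Counting only the power collected on this class, and using~\eqref{eq:basic}, we get
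\[
 M(S)\gtrsim z\,e^{n(I-D-\epsilon/4)}.
\]
Since $Q\ge\gamma$, either $Y_0=Y$ or $y$ is free. Comparing the two measures on $S\cap\Sigma_K$ by~\eqref{eq:est2}, and then using (S3), gives
\[
 T(S|y)\gtrsim M(S)\,e^{-n\lambda(w+\kappa+I'-D')-n\epsilon/8}\gtrsim z\,e^{5n\epsilon/8}.
\]
Hence $z\le T(S|y)$ for large $n$.

\smallskip
\emph{Case 2: $M(S^c)<e^{-\beta n}$.} Call $\sum_xp(x|u)\N^{\ox n}(y|x)(1-\phi(x,y))$ the \emph{loss} at $y$. We need a total loss of at most $M(S^c)$. We first define $\phi$ on each output type class that is free or lies in $Y_0^n$. It will respect the size constraint and lose at most $e^{-\beta'n}M(S^c)$ on the class, for a fixed $\beta'>0$. Let $Q$ be the type of the class, on which $T(S|y)$ is constant.

\emph{(a) $T(S|y)<e^{-n^{1/3}}$.} For each joint type $J$ with $J_Y=Q$, $J_X\ge\gamma$ and $D<\infty$, take $K$ from (S1) and round it. Put $\phi=1$ on the pairs of type $J$ if at least half of $\Sigma_K$ lies in $S$. Put $\phi=0$ on all other pairs.

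In the first event, (S1) and~\eqref{eq:est2} give $e^{-n\mu(\hat c+I)}\lesssim T(S|y)$. If instead most of $\Sigma_K$ lies in $S^c$, they give $e^{-n\mu(\hat c+D)}\lesssim M(S^c)$. By~\eqref{eq:est1}, the size is $\lesssim T(S|y)^{1/\mu}$ and the loss is $\lesssim M(S^c)^{1/\mu}$. Both are small enough, because $\mu<1$.

\emph{(b) $T(S|y)\ge e^{-n^{1/3}}$ and $y$ is free.} Let $\phi$ be the indicator of $\N^{\ox n}(y|x)>0$. There is no loss. The uniform distribution on the words of type $P$ is $\lesssim P^{\ox n}$, and each letter outside $Y_0$ excludes an input of probability at least $\gamma$. So the size is $\lesssim(1-\gamma)^{\sqrt n}$, which is below $T(S|y)$ for large $n$.

\emph{(c) $T(S|y)\ge e^{-n^{1/3}}$ and $y\in Y_0^n$.} If $T(S^c|y)=0$, take $\phi=1$. Otherwise let $K_1$ maximise $T(S^c\cap\Sigma_{K_1}|y)$. A maximal coupling of $(K_1)_V$ and $(K_1)_V^\sharp$ yields $K\in\PP(U\times V_0)$, within $O(1/n)$ of $K_1$, with marginals $\pi$ and $(K_1)_V^\sharp$. By~\eqref{eq:est2},
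\begin{equation}\label{eq:low}
 T(S^c|y)\lesssim e^{-n\lambda(\hat w+I')},\qquad M(S^c)\gtrsim T(S^c|y)\,e^{-n\lambda(D'-I'-\hat w)}.
\end{equation}
Take $J$ from (S2). Let $E$ be the set of pairs whose joint type has output marginal $Q$ and is within $\xi$ of $J$.

The indicator of $E$ has size at least $T(S^c|y)$. If $\lambda(\hat w+I')\ge2\beta$, the rounding of $J$ alone contributes $\gtrsim e^{-n\mu\lambda(\hat w+I')}$, which suffices. Otherwise \eqref{eq:conc} shows, as in Case 1, that the size is at least $1-e^{-\beta n}\ge T(S^c|y)$.

Let $1-\phi$ be the multiple of this indicator whose size is exactly $T(S^c|y)$. Then $\phi$ has size $T(S|y)$. By (S2) and~\eqref{eq:low}, its loss on the class is at most
\[
 e^{nH(Q)}\,T(S^c|y)\,e^{-n(\ell_\N(J)-\epsilon/8)}
 =T(S^c|y)\,e^{-n(D-I-\epsilon/8)}\lesssim M(S^c)\,e^{-7n\epsilon/8}.
\]

For the remaining words, put $\phi(x,y)=\phi(x,\bar y)$. The size constraint is inherited from $\bar y$. We have $\N^{\ox n}(y|x)\le e^{O(\sqrt n)}\N^{\ox n}(\bar y|x)$, and each $\bar y$ arises from at most $e^{O(\sqrt n\ln n)}$ words. The total loss is therefore at most $e^{o(n)-\beta'n}M(S^c)\le M(S^c)$ for large $n$.

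In both cases the hypothesis of Lemma~\ref{lem:test} holds, so $\N^{\ox n}\succeq\M^{\ox m}$.
\end{proof}

\begin{corollary}
Let $\N$ and $\M$ have rational entries, and let the output of $\M$ depend on its input. There is an algorithm that computes $R(\N\to\M)$ from these entries to any prescribed precision.
\end{corollary}
\begin{proof}
Whether $\N^{\ox n}\succeq\M^{\ox m}$ is a linear feasibility problem, so we can enumerate lower bounds that converge to the rate.

Whether a member of $\mathcal F$ is finite can be read off from its expression and the zeros of the channel. A finite value is a nested optimisation over products of simplices, with the explicit modulus of continuity from Lemma~\ref{lem:reg}. It can thus be approximated on grids with a known error. It is also continuous in the numerical parameters of the expression, so rational parameters suffice in Theorem~\ref{thm:main}. We can therefore enumerate upper bounds that converge to the rate. The rate is finite, as the first kind with $A=B=0$ shows, so the two enumerations eventually come within the prescribed distance.
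\end{proof}

\section{Separations between the levels}\label{sec:sep}

Let $R_h(\N\to\M)$ be the infimum in Theorem~\ref{thm:main}, restricted to depth at most $h$. In particular, $R_1$ is at least as tight as every bound from a R\'enyi capacity.

Both examples below have a binary-input target and a resource with $Y_0\ne Y$. A monotone of the first kind is then infinite for $\N$ unless $B=0$. When $B=0$ we have, for every $P$,
\begin{equation}\label{eq:first}
 F(\M)\le(1-t)\max A^\M+t\ln2,\qquad F(\N)\ge(1-t)A^\N(P)+tI(P\cdot\N).
\end{equation}

\subsection{An unbounded ratio between $R_1$ and $R$}

\begin{proposition}
Let $0<\zeta\le1/5$. With probability $\zeta$, let $\N$ deliver its input bit together with a flag certifying it. Otherwise let it act as a binary symmetric channel with crossover probability $1/10$. Let $\M$ be the binary erasure channel with erasure probability $1/2$. Then
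\[
 R(\N\to\M)=\log_2\frac1{1-\zeta},\qquad R_1(\N\to\M)\ge\log_2\frac54 .
\]
\end{proposition}
\begin{proof}
Here $Y_0$ consists of the unflagged outputs, and $V_0$ of the erasure symbol $\er$. Let $P$ be uniform. If $J_X=P$, the inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{eq:cut}
 I(J)+D_\N(J)\ge-\ln\sum_y\Big(\sum_xP(x)\sqrt{\N(y|x)}\Big)^2=-\ln(0.8-0.3\zeta)\ge\ln\tfrac54 .
\end{equation}
For $0<\rho\le\log_2(5/4)$, consider the claims $A^\N(P)\ge\rho\max A^\M$ and $\min B^\N\ge\rho B^\M(\er)$. We check them on each rule.

Rule~\eqref{eq:A} with $B=0$ gives $A^\M\le\min(a,1-a)\ln2$, by taking $K=\pi\cdot\M$ or the $K$ that always erases. The claim for it follows from~\eqref{eq:cut}. Rule~\eqref{eq:B} gives $B^\M(\er)=(1-b)\max A^\M+b\ln2$, and the claim follows by taking $J=P\times Q$. This covers depth one.

Rule~\eqref{eq:A} with $B\ne0$ gives $A^\M=(1-a)B^\M(\er)+a\ln2$. For $\N$ it restricts $J$ to $X\times Y_0$, where the minimum of $D_\N$ is $-\ln(1-\zeta)$ for every input marginal. So the claims hold at all depths when $\rho=-\log_2(1-\zeta)$.

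By \eqref{eq:first} and \eqref{eq:cut}, and by taking all $P_i=P$ in~\eqref{eq:G}, the claims imply $F(\N)\ge\rho F(\M)$. This proves both lower bounds. Finally, for a fixed $B\ne0$ the ratio $\max A^\N/\max A^\M$ tends to $-\log_2(1-\zeta)$ as $a\to1$.
\end{proof}

\subsection{No finite depth suffices}

\begin{theorem}\label{thm:depth}
For every $h\ge1$ there are a resource $\N$ with $4(h+1)$ inputs, and a target $\M$ with two inputs and three outputs, such that
\[
 R(\N\to\M)<1\le R_h(\N\to\M).
\]
\end{theorem}
\begin{proof}
Put $k=h+1$, and let $\zeta>0$ be small in terms of $k$. The target flips its input bit with probability $2\zeta^4$, replaces it by $\er$ with probability $\zeta^2$, and otherwise leaves it alone.

The inputs of $\N$ form $k$ \emph{layers} $\{i\}\times\mathbb Z_4$, $1\le i\le k$. Its outputs are the same symbols, together with one private symbol for each input. An input in layer $i$ is reproduced with probability $1-\zeta^2-3\zeta^3$. It becomes each symbol of layer $i-1$ with probability $\zeta^4$, and each of the other non-private symbols with probability $\zeta^3$. The remaining probability goes to its private symbol. Thus $Y_0$ is the union of the layers, and an input stays in its layer with probability $1-\zeta^2$.

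Let $\pi$ be uniform on $\{0,1\}$ and $P_i$ uniform on layer $i$. By symmetry and concavity, $\pi$ maximises every $A^\M$. Let $T_i$ send layer $i$ to a uniform bit and all other outputs to $\er$.

\smallskip
\emph{First comparison.} Let $g_i(y)$ be the geometric mean of $\N(y|x)$ over $x$ in layer $i$. Then $D_\N(P_i\times Q)=\sum_yQ(y)\ln(Q(y)/g_i(y))$. The total mass of $g_i$ is at most $4\zeta^{9/4}+4k\zeta^3\le\zeta^2$, and $g_{i+1}$ gives layer $i$ the mass $4\zeta^4$. Hence $(g_{i+1}T_i)(v)\le\min_u\M(v|u)$ and $(g_1T_1)(v)\le\sqrt{\M(v|0)\M(v|1)}$. The log-sum inequality gives
\begin{align}
 D_\M(K)-I(K)&\le D_\N(P_{i+1}\times Q)\qquad\text{if }K_V=QT_i,\ i<k,\label{eq:cmp1}\\
 D_\M(\pi\times QT_1)&\le D_\N(P_1\times Q).\label{eq:cmp2}
\end{align}

\emph{Second comparison.} For every $0<a<1$ and every $J$ with $J_X=P_i$, there is $K$ with marginals $\pi$ and $J_YT_i$ such that
\begin{equation}\label{eq:cmp3}
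 (1-a)I(K)+aD_\M(K)\le(1-a)I(J)+aD_\N(J).
\end{equation}
To see this, merge all outputs outside layer $i$ into an erasure, and average $J$ over simultaneous shifts of $\mathbb Z_4$. Neither step increases the right-hand side. Now $J$ erases with some probability $1-\theta$, and otherwise adds noise with some distribution $\nu$.

The conditional noise of $\N$ itself is $Z=(1-3z,z,z,z)$, with $z=\zeta^3/(1-\zeta^2)$. Minimising over $\nu$ shows that the right-hand side of~\eqref{eq:cmp3} is at least
\[
 aD\big((\theta,1-\theta)\,\|\,(1-\zeta^2,\zeta^2)\big)+\theta(1-a)\big(\ln4-H_a(Z)\big),
\]
where $H_a(Z)=\frac1{1-a}\ln\sum_jZ_j^a$. The conditional noise of $\M$ is $Z'=(1-z',z')$, with $z'=2\zeta^4/(1-\zeta^2)$. A symmetric $K$ with the same $\theta$ attains the same expression with $\ln2-H_a(Z')$ in place of $\ln4-H_a(Z)$.

It remains to show that $H_a(Z)\le\ln2+H_a(Z')$. For $a\ge1/2$ we have $H_a(Z)\le H_{1/2}(Z)\le\ln2$. For $a<1/2$, since $1-3z\le1-z'$, it suffices to prove
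\[
 3z^a\le(2^{1-a}-1)(1-z')^a+2(z'/2)^a.
\]
The function $\ln(2^{1-a}-1)$ is concave, so checking the endpoints gives $2^{1-a}-1\ge8^{-a}$ on $[0,1/2]$. By the arithmetic--geometric mean inequality, the right-hand side is at least $16^{-a}+2(z'/2)^a\ge3(z'^2/64)^{a/3}$. This is at least $3z^a$ for small $\zeta$, because $z^3$ is of order $\zeta^9$ and $z'^2$ is of order $\zeta^8$.

\smallskip
\emph{Shallow monotones.} By induction on depth, the potentials of depth at most $k-i$ satisfy
\[
 A^\M(\pi)\le A^\N(P_i),\qquad B^\M(QT_i)\le B^\N(Q)\quad\text{for all }Q.
\]
For rule~\eqref{eq:A} this follows from~\eqref{eq:cmp3}. For rule~\eqref{eq:B}, take $J=P_{i+1}\times Q$, and use the claim for layer $i+1$, the bound $bD_\M-I\le b(D_\M-I)$, and~\eqref{eq:cmp1}.

Now let $F$ have depth at most $h=k-1$. If it is of the first kind, then $F(\M)\le F(\N)$ by~\eqref{eq:first}, since $I(P_1\cdot\N)\ge\ln2$. If it is of the second kind, symmetry and concavity allow us to take all inputs for $\M$ equal to $\pi$. Take all inputs for $\N$ uniform on layer $1$, and carry each optimal $Q_j$ to $Q_jT_1$. Then~\eqref{eq:cmp2} gives $F(\M)\le F(\N)$. Hence $R_h\ge1$.

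\smallskip
\emph{A deep monotone.} Start from $A_0=0$. Obtain $B_q$ from $A_q$, and $A_{q+1}$ from $B_q$, with $a=b=1/2$. Put $L=\ln(1/\zeta)$. As $\zeta\to0$ with $k$ fixed, all entropies are $O(1)$.

Let $\alpha_0=0$ and $\alpha_{q+1}=\alpha_q/4+1$. We claim that $A_q^\M\ge\alpha_qL-O(1)$. If this holds for $q$, then pairing each output bit with the opposite input gives
\[
 B_q^\M(\sigma)\ge\big(\alpha_q/2+2-\sigma(\er)\big)L-O(1).
\]
Since $D_\M(K)\ge2K_V(\er)L-O(1)$, the claim follows for $q+1$.

For the resource, let $d_{ij}=4$ if $i=j+1$, and $d_{ij}=3$ otherwise. Put $\alpha_{0,j}=0$ and $\alpha_{q+1,j}=\frac14\max_i(\alpha_{q,i}+d_{ij})$. Between input layer $i$ and output layer $j$ we have $-\ln\N(y|x)\le d_{ij}L$. Using this in~\eqref{eq:B}, and taking $y=x$ in~\eqref{eq:A}, we obtain inductively
\[
 A_q^\N(P)\le L\sum_jP(\text{layer }j)\,\alpha_{q,j}+O(1).
\]
The two recursions show that $\alpha_{q,j}\le\alpha_q$, with strict inequality whenever $q+j>k$. For $q=k$ this covers every layer. So $\max A_k^\N<\max A_k^\M$ for small $\zeta$. As $\max A_k$ belongs to $\mathcal F$, we conclude that $R<1$.
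\end{proof}

\section{Conclusion}

The two rates in~\eqref{eq:clmw} are instances of one formula, which holds for all pairs of finite classical channels:
\[
 R_1(\N\to\M)\ge R_2(\N\to\M)\ge\cdots,\qquad \lim_{h\to\infty}R_h(\N\to\M)=R(\N\to\M).
\]
The sequence is constant if the resource has positive assisted zero-error capacity. For other resources its first term can be too large by any factor, and no fixed term is correct for all pairs.

The resources in Theorem~\ref{thm:depth} grow with $h$. We do not know whether the depth needed is bounded in terms of the alphabet sizes, or whether the rate can be approximated efficiently. That theorem concerns truncations of $\mathcal F$, and does not exclude a shorter formula of another form. The monotones also bound the rates achievable with shared randomness or entanglement, but our protocol uses general non-signalling correlations, and those rates are not determined here.

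\appendix[Notations]

\noindent $Y_0$, $V_0$: outputs of $\N$ and of $\M$ that can be reached from every input.

\noindent $P\cdot\N$, $P\N$, $P\times Q$: joint, output and product distributions.

\noindent $I(J)$, $D_\N(J)$, $\ell_\N(J)$: mutual information, conditional divergence from $\N$, and mean of $-\ln\N$.

\noindent $A$, $B$, $\mathcal F$: input potentials, output potentials, and the monotones built from them.

\noindent $p$, $T$: the marginals of Alice and Bob.

\noindent $c$, $w$, $\hat c$, $\hat w$: exponents of the type weights, before and after perturbation.

\noindent $R$, $R_h$: the exact simulation rate, and its upper bound from depth at most $h$.

\end{document}
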